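\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\nn}{\mathsf n}
\newcommand{\sR}{\mathsf R}
\newcommand{\sP}{\mathsf P}
\newcommand{\Hu}{\mathsf H}
\newcommand{\convp}{\xrightarrow{p}}
\newcommand{\convst}{\xrightarrow{\rm st}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{\textbf{Minimax Inference of the Leverage Effect:\\ Optimal Rates under Arbitrarily Dependent Microstructure Noise}}
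\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the leverage effect can be estimated from noisy high-frequency prices. For every deterministic sampling grid and every Gaussian noise covariance, the minimax error equals, up to constants, the value of an explicit convex program, and a cubic polynomial in the returns attains it. The result is non-asymptotic and needs neither stationarity nor mixing. It shows that $n^{-1/8}$, the best rate obtained so far under finitely dependent noise, is optimal for some such noises but not for all. The optimal rate is $n^{-(2\alpha-1)/(8\alpha)}$, where $2\alpha$ is the highest multiplicity of a zero of the spectral density of the noise increments. A band-pass estimator reaches this rate in a feasible stable central limit theorem, for non-Gaussian noise with four moments and unknown dependence. We also find the optimal rates under long-memory, shrinking and fractional noise, with a central limit theorem in the first two cases.
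\end{abstract}

\section{Introduction}

Falling prices tend to go with rising volatility \citep{black}. In continuous time this leverage effect is measured by the quadratic covariation of the log-price and its spot variance. Estimating it from $n$ intraday prices is difficult because the variance is latent. Even with exact prices the best possible rate is $n^{-1/4}$ \citep[Lemma~3.2]{liu}.

Recorded prices also contain microstructure noise, which is serially dependent \citep{jlz} and may resemble a fractional process \citep{cdl}. Under i.i.d.\ Gaussian noise, \citet{wm} and \citet{aflwy} obtain the rate $n^{-1/8}$ by pre-averaging. \citet{xcw25}, whose work is our starting point, prove stable central limit theorems at the rate $n^{-1/9}$ for independent non-Gaussian noise and $n^{-1/14}$ for $q$-dependent noise. Their recent revision \citep{xcw26} reaches $n^{-1/8}$ for $q$-dependent noise and for noise with summable $\rho$-mixing coefficients. \citet{ccwx} treat rough volatility with i.i.d.\ noise. These are upper bounds for particular estimators, and they leave open how the attainable accuracy depends on the dependence structure of the noise.

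Our first contribution answers this question for all Gaussian noise. To the sampling times and the noise covariance we attach a number $\omega$, the minimum of a convex function. Theorem~\ref{thm:minimax} states that the minimax error lies between two constant multiples of $\omega$. The constants do not depend on the sample size, the grid or the covariance. Theorem~\ref{thm:rates} evaluates $\omega$ for the noise models in Table~\ref{tab:rates}.

\begin{table}[ht]
\centering
\caption{Minimax rates for Gaussian noise on a regular grid.}\label{tab:rates}
\begin{tabular}{ll}
\toprule
Noise & Rate\\
\midrule
Finitely dependent, with index $\alpha=1,2,3,\dots$ & $n^{-(2\alpha-1)/(8\alpha)}=n^{-1/8},n^{-3/16},n^{-5/24},\dots$\\
Long memory of order $0<d<1/2$ & $n^{-(1-2d)/(8-8d)}$\\
I.i.d.\ with standard deviation $n^{-\delta}$, $0\le\delta\le1/2$ & $n^{-1/8-\delta/4}$\\
Fractional Brownian motion, $1/4<\Hu\le1/2$ & $n^{-\Hu(4\Hu-1)/2}$\\
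Fractional Brownian motion, $\Hu=1/4$ & $(\log n)^{-1/8}$\\
Fractional Brownian motion, $\Hu<1/4$ & no uniformly consistent estimator\\
\bottomrule
\end{tabular}
\end{table}

Our second contribution is inference at these rates. Under the $q$-dependent noise model of \citet{xcw25,xcw26}, Theorems~\ref{thm:clt} and~\ref{thm:adaptive} give a feasible stable central limit theorem at the rate in the first row of the table, with no knowledge of the noise. For $\alpha=1$, the generic case, this rate equals that of \citet{xcw26}. For $\alpha\ge2$ it is faster by a power of $n$. Theorem~\ref{thm:clt} also covers long memory, which their mixing condition excludes. The rate in the third row is attained by \citet{xcw26}, so only the lower bound is added there.

Several ideas come from earlier work. Multiplying a return by a difference of spot variance estimates goes back to \citet{wm} and \citet{aflwy}, and the gap between the windows is due to \citet{xcw25}. Our filters are modulated pre-averages \citep{jlmpv}, related to the local spectral statistics of \citet{reiss}. The effect of the noise spectrum on the estimation of a constant volatility is studied by \citet{ssh}. Matching upper and lower bounds by convex duality is classical for linear functionals \citep{dl}, and Gaussian integration by parts is a known tool for scores \citep{gobet}. The new step joins the last two: the best cubic estimator supplies the vector field for an integration by parts in the latent volatility, and this bounds the performance of every estimator.

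Section~\ref{sec:method} sets out the model and the estimators, and Section~\ref{sec:results} contains the main theorems. Section~\ref{sec:practical} treats data-driven tuning. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Model Settings}

We normalize the horizon to one and observe $Y_i=X_{t_i}+\varepsilon_i$ at deterministic times $0=t_0<\dots<t_n=1$. On a filtered probability space $(\Omega,\F,(\F_t),\pr)$ with independent Brownian motions $W$ and $B$,
\[
\ud X_t=\mu_t\ud t+\sigma_t\ud W_t,\qquad \ud\sigma_t=a_t\ud t+f_t\ud W_t+g_t\ud B_t,
\]
where $X_0$ and $\sigma_0$ are $\F_0$-measurable. Put $c=\sigma^2$, $\ell=2\sigma^2f$ and $\gamma^2=4\sigma^2(f^2+g^2)$. The target is
\[
L=\langle X,c\rangle_1=\int_0^1\ell_t\ud t.
\]

\begin{assumption}[Underlying processes]\label{ass:X}
We use one of two conditions.
\begin{enumerate}[label=(\alph*)]
\item The processes $\mu,\sigma,a,f,g$ are progressively measurable and bounded in absolute value by $K$. The class of these models is denoted by $\mathcal P_K$.
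\item The processes $\mu,a,f,g$ are adapted, c\`adl\`ag and locally bounded, $f$ and $g$ are It\^o processes, and each path of $\sigma^2$ is bounded away from zero.
\end{enumerate}
\end{assumption}

Condition (b) is Assumption~1 of \citet{xcw25}. Let $I_i=(t_{i-1},t_i]$ and $\Delta_i=t_i-t_{i-1}$. Write the returns as $r_i=Y_i-Y_{i-1}=x_i+u_i$, where $u_i=\varepsilon_i-\varepsilon_{i-1}$, and set
\[
D=\diag(\Delta_i),\qquad \Gamma=\cov(u),\qquad S=D+\Gamma.
\]
The grid is \emph{regular} if $t_i=i/n$. Spectral densities are normalized so that white noise of unit variance has density $1$. When $\sqrt n\,u$ is covariance stationary and has a spectral density, we call this density $s_n$.

A sequence $(\xi_j)_{j\in\mathbb Z}$ is \emph{admissible} if it does not depend on $n$, is centered and covariance stationary, has uniformly integrable fourth powers, and is $q$-dependent for some $q$. The last condition means that $(\xi_i)_{i\le j}$ and $(\xi_i)_{i>j+q}$ are independent for every $j$.

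\begin{assumption}[Noise]\label{ass:noise}
The noise is centered, square integrable and independent of $\F$, and it is of one of three types.
\begin{enumerate}[label=(\alph*)]
\item Each $u_i$ is an $L^2$-convergent linear combination of one family of independent variables $\xi_j$ with mean zero, variance one and sixth moments at most $K'$.
\item The sequence $(\varepsilon_j)$ is admissible and has positive variance.
\item $\sqrt n\,u_i=\sum_j\psi_{n,j}\xi_{i-j}$, where $\xi$ is admissible and $\psi_n\in\ell^2$ is real. For constants $C$ and $\alpha>1/2$ and integers $k=k_n$, the transfer function $\Psi_n(\lambda)=\sum_j\psi_{n,j}e^{\ii j\lambda}$ satisfies $|\Psi_n(\lambda)|\le C(k\lambda)^\alpha$ on $[0,\pi]$.
\end{enumerate}
\end{assumption}

Type (a) contains every Gaussian noise. Type (b) contains the identically distributed $q$-dependent noise with four moments of \citet{xcw25,xcw26}. Type (c) contains ARMA noise and fractionally integrated noise of order $d<1/2$, with $\alpha=1-d$ and $k\asymp n^{1/(2\alpha)}$, as well as shrinking versions of both.

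Under (b), the spectral density $s$ of $u$ is a nonzero, nonnegative trigonometric polynomial with $s(0)=0$. Let $2\alpha$ be the highest multiplicity of its real zeros. We call the integer $\alpha\ge1$ the \emph{index} of the noise. Let $\lambda_*$ be the smallest zero in $[0,\pi]$ of that multiplicity, and put $s_*=s^{(2\alpha)}(\lambda_*)/(2\alpha)!$. If $\alpha=1$, then $\lambda_*=0$.

\subsection{Estimators and Their Robustness to Noise}

\subsubsection{CLE: Cubic Estimator}

For a symmetric array $T=(T_{ijl})_{i,j,l\le n}$, define the \emph{Cubic Leverage Effect} (CLE) estimator
\[
\widehat L(T)=\sum_{i,j,l}T_{ijl}\bigl(r_ir_jr_l-3\Gamma_{ij}r_l-\E[u_iu_ju_l]\bigr).
\]
The last term vanishes for Gaussian noise. Let $\Lambda_i(t)$ be the length of $I_i\cap(t,1]$. Define $H_T:[0,1]\to\R^n$ and the weight function $w_T$ by
\[
H_{T,l}(t)=3\sum_iT_{iil}\Lambda_i(t),\qquad w_T(t)=H_{T,l}(t)\quad\text{for }t\in I_l.
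\]
For an array $F$ of order $j$ and a positive semidefinite matrix $A$, put $\|F\|_A^2=\langle F,A^{\otimes j}F\rangle$. Let $\mathfrak m$ be Lebesgue measure on $[0,1]$ plus a unit mass at $0$, and set
\[
V(T)=\|T\|_S^2+\int H_T^\top S H_T\ud\mathfrak m.
\]
The next proposition shows that $1-w_T$ controls the bias and $V(T)$ the variance.

\begin{proposition}\label{prop:cubic}
Under Assumptions~\ref{ass:X}(a) and~\ref{ass:noise}(a), there is $C=C(K,K')$ such that, for all $T$,
\[
\bigl(\E|\widehat L(T)-L|^2\bigr)^{1/2}\le C\bigl(\|1-w_T\|_{L^1[0,1]}+V(T)^{1/2}\bigr).
\]
\end{proposition}

The best bound of this form is governed by
\begin{equation}\label{eq:omega}
\omega=\min_T\bigl\{\|1-w_T\|_{L^1[0,1]}+V(T)^{1/2}\bigr\}\in(0,1].
\end{equation}
This is a finite-dimensional convex program whose only inputs are the grid and $\Gamma$. The minimum is attained because $V$ is a positive definite quadratic form.

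\subsubsection{BLE: Band-Pass Estimator}

On the regular grid, divide the returns into consecutive blocks of length $m\le n$ and put $h=m/n$. Let $r^{(b)}\in\R^m$ be the $b$th block. Fix a nonnegative $\kappa\in C_c^\infty((-1,1))$ with $\sum_{b\in\mathbb Z}\kappa(x-b)=1$ for all $x$. Given a positive semidefinite $m\times m$ matrix $Q$ of trace $n$, define
\begin{equation}\label{eq:block}
R_b=\sum_i\kappa(i/m-b)r_i,\qquad \widehat c_b=r^{(b)\top}Qr^{(b)},\qquad
\widehat L_n=\sum_{b=2}^{\lfloor1/h\rfloor-2}R_b(\widehat c_{b+2}-\widehat c_{b-1}).
\end{equation}
The return $R_b$ uses only blocks $b$ and $b+1$. Stationary noise adds the same mean to every $\widehat c_b$, so no bias correction appears.

\begin{proposition}\label{prop:block}
Suppose that $s_n(\lambda)\le\varrho(1+m\lambda)^{2\alpha_0}$ on $[0,\pi]$ for some $\varrho,\alpha_0\ge0$. The symmetric coefficient array $T$ of the cubic form $\widehat L_n$ satisfies
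\[
\|1-w_T\|_{L^1[0,1]}\le5h,\qquad V(T)\le C(1+\varrho)\bigl(h+\|Q\|_{S_m}^2\bigr),
\]
where $S_m$ is the leading $m\times m$ submatrix of $S$ and $C=C(\kappa,\alpha_0)$.
\end{proposition}

The matrix $Q$ should measure variance at frequencies where the noise is weak. Let $m=Mk$ with integers $M$ and $k$. Fix $\phi\in C_c^\infty((0,1))$ with $\int\phi^2=1$, and choose a frequency $\lambda_n\in[0,\pi]$. Let $\phi_j$ be proportional to $\phi(j/k)\cos(\lambda_nj)$, with $\sum_{j=1}^k\phi_j^2=1$. The \emph{Band-pass Leverage Effect} (BLE) estimator is \eqref{eq:block} with
\begin{equation}\label{eq:ble}
F_l=\sqrt n\sum_{j=1}^k\phi_jr_{(l-1)k+j},\qquad \widehat c_b=\frac1M\sum_{l=(b-1)M+1}^{bM}F_l^2.
\end{equation}

For standard errors we use squared differences of adjacent partial sums, as in \citet{mz} and \citet{ccwx}. Group $\nu$ consists of the $p$ indices $b=(\nu-1)p+2,\dots,\nu p+1$. Let $\widehat L_{n,\nu}$ be its contribution to $\widehat L_n$. Using complete groups only, put
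\[
\widehat V_n=\frac12\sum_\nu(\widehat L_{n,\nu+1}-\widehat L_{n,\nu})^2.
\]

\section{Main Results}\label{sec:results}

\subsection{Minimax Theorems for CLE}

The first theorem says that under Gaussian noise no estimator improves on the best cubic one by more than a constant factor.

\begin{theorem}\label{thm:minimax}
Let $K\ge2$. For every $n$, every grid and every centered Gaussian noise independent of $\F$,
\[
\inf_{\widehat L}\sup_{\mathcal P_K}\pr\Bigl(|\widehat L-L|\ge\frac{\omega}{500}\Bigr)\ge\frac14,
\qquad
\frac{\omega}{1000}\le\inf_{\widehat L}\sup_{\mathcal P_K}\bigl(\E|\widehat L-L|^2\bigr)^{1/2}\le C_K\,\omega.
\]
The infimum is over all measurable functions of $Y_0,\dots,Y_n$, which may depend on the law of the noise. The constant $C_K$ depends only on $K$, and the upper bound is attained by $\widehat L(T)$ with $T$ solving \eqref{eq:omega}. The lower bounds remain true over the models in $\mathcal P_K$ that also satisfy Assumption~\ref{ass:X}(b).
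\end{theorem}

In particular, along any sequence of grids and covariances, uniformly consistent estimation is possible if and only if $\omega\to0$. For stationary increments, Proposition~\ref{prop:block} bounds $\omega$ from above and the next result bounds it from below.

\begin{proposition}\label{prop:spectral}
On the regular grid, suppose that $\sqrt n\,u$ has spectral density $s_n$, and put
\[
N_n=\frac n\pi\int_0^\pi\frac{\ud\lambda}{(1+s_n(\lambda))^2},\qquad
\mathcal I_n=n\int_0^\pi\frac{\min\{1,N_n/(n\lambda)^2\}}{1+s_n(\lambda)}\ud\lambda.
\]
Then $\mathcal I_n\le2\sqrt{N_n}$, and $\omega\ge C^{-1}\min\{1,\mathcal I_n^{-1/2}\}$ for an absolute constant $C$.
\end{proposition}

\begin{theorem}\label{thm:rates}
Let the grid be regular.
\begin{enumerate}[label=(\arabic*)]
\item Suppose that $s_n(\lambda)\asymp n\varsigma_n^2\prod_{j=0}^J|\lambda-\lambda_{(j)}|^{2\alpha_j}$ uniformly in $n$ and $\lambda\in[0,\pi]$. Here $\varsigma_n\ge0$ is arbitrary, the points $0=\lambda_{(0)}<\dots<\lambda_{(J)}\le\pi$ are fixed, all $\alpha_j$ are positive, and $\alpha_0>1/2$. With $\alpha=\max_j\alpha_j$ and $z_n=\max\{1,n\varsigma_n^2\}$,
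\[
\omega\asymp\min\Bigl\{1,\ \bigl(z_n^{1/(2\alpha)}/n\bigr)^{1/4}+\bigl(z_n^{1/(2\alpha_0)}/n\bigr)^{1/2}\Bigr\}.
\]
\item Suppose that $\varepsilon_i=\varsigma B^{\Hu}_{i/n}$, where $\varsigma>0$ and $B^{\Hu}$ is a fractional Brownian motion of index $\Hu\le1/2$. Then $\omega\asymp n^{-\Hu(4\Hu-1)/2}$ if $\Hu>1/4$, $\omega\asymp(\log n)^{-1/8}$ if $\Hu=1/4$, and $\omega\asymp1$ if $\Hu<1/4$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (1) gives the first three rows of Table~\ref{tab:rates}. Its first term is the cost of tracking the variance, which can be done near any zero of the spectrum. Its second term is the cost of measuring the return, which must be done at low frequencies. The threshold $\Hu=1/4$ in part (2) is the known threshold for integrated volatility \citep[see][]{cdl}. All lower bounds in Theorem~\ref{thm:rates} already hold in a smooth one-parameter family of price and volatility dynamics; see Section~\ref{app:spectral}.
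\end{remark}

\subsection{Central Limit Theorems for BLE}

Let $\convst$ denote $\F$-stable convergence in law, and let $\mathcal Z$ be standard normal and independent of $\F$. Put $G(x)=\min\{1,(2-|x|)_+\}$ and $\langle v,w\rangle_j=\int v(x)w(x-j)\ud x$, and define
\[
\mathsf A_0=4\int\kappa^2,\qquad \mathsf A_1=\sum_{j\in\mathbb Z}\langle\kappa,\kappa\rangle_j\langle G,G\rangle_j,\qquad
\mathsf A_2=\sum_{j\in\mathbb Z}\langle\kappa,G\rangle_j\langle G,\kappa\rangle_j.
\]

\begin{theorem}\label{thm:clt}
Let Assumption~\ref{ass:X}(b) hold and let the grid be regular. Use the BLE estimator with $k\to\infty$, $k/n\to0$ and $M=\lceil\vartheta\sqrt{n/k}\,\rceil$ for some $\vartheta>0$, so that $h\sim\vartheta\sqrt{k/n}$. Let $p\to\infty$ and $p^2h\to0$.
\begin{enumerate}[label=(\arabic*)]
\item Under Assumption~\ref{ass:noise}(b), take $k=\lceil\beta n^{1/(2\alpha)}\rceil$ for some $\beta>0$, and let $k(\lambda_n-\lambda_*)\to0$. Then $h^{-1/2}\asymp n^{(2\alpha-1)/(8\alpha)}$ and
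\[
h^{-1/2}(\widehat L_n-L)\convst\sqrt\Upsilon\,\mathcal Z,\qquad \widehat V_n/h\convp\Upsilon,
\]
where, with $\Phi=\beta^{-2\alpha}s_*\int(\phi^{(\alpha)})^2$,
\begin{equation}\label{eq:avar}
\Upsilon=\int_0^1\bigl\{\mathsf A_0\vartheta^{-2}c_t(c_t+\Phi)^2+\mathsf A_1c_t\gamma_t^2+\mathsf A_2\ell_t^2\bigr\}\ud t.
\end{equation}
\item Under Assumption~\ref{ass:noise}(c), with the same $k$ as there, take $\lambda_n=0$. Then $\widehat V_n/h$ and $h/\widehat V_n$ are bounded in probability.
\end{enumerate}
In both cases $(\widehat L_n-L)/\widehat V_n^{1/2}\convst\mathcal Z$, and hence $\widehat L_n-L=O_p((k/n)^{1/4})$.
\end{theorem}

\begin{remark}
The index is at least two whenever the noise has zero long-run variance. It can also exceed one for positively correlated noise. For $\varepsilon_i=\xi_i+2\xi_{i-1}+\xi_{i-2}$ with i.i.d.\ $\xi$, we have $\alpha=2$ and $\lambda_*=\pi$. The rate is then $n^{-3/16}$, and it is obtained by measuring variance at the highest frequency.
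\end{remark}

\section{Practical Aspects: Frequencies and Windows}\label{sec:practical}

Theorem~\ref{thm:clt}(1) uses $\alpha$ and $\lambda_*$, and both can be learned from the data. Define
\[
\widehat s(\lambda)=\sum_{|j|\le\log n}\Bigl(\frac1n\sum_{i=1}^{n-|j|}r_ir_{i+|j|}\Bigr)\cos(j\lambda),\qquad
\widehat{\mathcal D}_j(\lambda)=\sum_{d=0}^{2j-1}|\widehat s^{(d)}(\lambda)|.
\]
Let $\widehat\alpha$ be the smallest $j\ge1$ with $\min_\lambda\widehat{\mathcal D}_{j+1}(\lambda)>n^{-1/3}$. Let $\widehat\lambda$ be the smallest $\lambda\in[0,\pi]$ with $\widehat{\mathcal D}_{\widehat\alpha}(\lambda)\le n^{-1/3}$. If either does not exist, put $(\widehat\alpha,\widehat\lambda)=(1,0)$.

We round the frequency on a randomly shifted grid, a device that \citet{ccwx} use for bandwidths. With $\mathsf U$ uniform on $[0,1)$ and independent of everything else, put
\[
\mathrm{rd}(\lambda)=\min\bigl\{\pi,\ n^{-3/10}\lfloor n^{3/10}\lambda+\mathsf U\rfloor\bigr\}.
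\]

\begin{theorem}\label{thm:adaptive}
Let Assumptions~\ref{ass:X}(b) and~\ref{ass:noise}(b) hold on the regular grid, and fix $\beta,\vartheta>0$. Take $k=\lceil\beta n^{1/(2\widehat\alpha)}\rceil$, $\lambda_n=\mathrm{rd}(\widehat\lambda)$, $M=\lceil\vartheta\sqrt{n/k}\,\rceil$ and $p=\lceil h^{-1/3}\rceil$. Then $\pr(\widehat\alpha=\alpha)\to1$, and the limits in Theorem~\ref{thm:clt}(1), including the studentized one, remain valid.
\end{theorem}

Thus a single procedure, given no bound on $q$, yields asymptotically exact confidence intervals under every noise of type (b). Their length has the order of the minimax error for Gaussian noise with the same autocovariances.

\section{Conclusion}

For Gaussian noise with any covariance and for any deterministic grid, the minimax error of leverage estimation has the order $\omega$. Under finite dependence this order is set by the deepest zero of the noise spectrum, and BLE attains it with feasible inference. Our optimality statements concern rates and not the asymptotic variance constant. The lower bound is for Gaussian noise, so special non-Gaussian laws may allow faster rates. We do not treat jumps or a random noise amplitude, which \citet{xcw26} allow at the rate $n^{-1/8}$, and we have not studied the estimators numerically.

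\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Technical Proofs}

\subsection{Preliminary Results}

Constants $C$ may change from line to line. For a sequence $v$ we write $\widehat v(\lambda)=\sum_jv_je^{\ii j\lambda}$. The operator and Hilbert--Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$.

\begin{lemma}\label{lem:window}
Let $\chi\in C_c^\infty(\R)$, let $k\ge1$ be an integer, let $\lambda_0\in[0,\pi]$, and put $v_j=k^{-1/2}\chi(j/k)\cos(\lambda_0j)$. For every integer $A\ge0$,
\begin{equation}\label{eq:decay}
|\widehat v(\lambda)|\le C_{\chi,A}\,k^{1/2}(1+k|\lambda-\lambda_0|)^{-A},\qquad0\le\lambda\le\pi.
\end{equation}
If a real covariance stationary sequence $\zeta$ has spectral density at most $\varrho(1+k|\lambda-\lambda_0|)^{2\alpha}$ on $[0,\pi]$, then the covariance matrix of $(\sum_jv_j\zeta_{lk+j})_l$ has operator norm at most $C_{\chi,\alpha}\,\varrho$.
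\end{lemma}

\begin{proof}
Summing by parts $A$ times gives $|1-e^{\ii x}|^A\,|\sum_j\chi(j/k)e^{\ii jx}|\le Ck^{1-A}$. Apply this, and the case $A=0$, at $x=\lambda\pm\lambda_0$. Both points are at distance at least $|\lambda-\lambda_0|$ from $2\pi\mathbb Z$, which proves \eqref{eq:decay}. With $A\ge\alpha+1$, the variance of the linear combination with coefficients $y_l$ is at most
\[
C\varrho k\int_0^\pi|\widehat y(k\lambda)|^2(1+k|\lambda-\lambda_0|)^{-2}\ud\lambda.
\]
On each interval of length $2\pi/k$, the function $|\widehat y(k\lambda)|^2$ integrates to $2\pi|y|^2/k$. Summing over such intervals gives $C\varrho|y|^2$.
\end{proof}

If $k\to\infty$ and $k(\lambda_n-\lambda_*)\to0$ for a fixed $\lambda_*$, then $k^{-1}\sum_j\phi(j/k)^2\cos^2(\lambda_nj)$ tends to $1$ when $\lambda_*\in\{0,\pi\}$ and to $1/2$ otherwise. Hence Lemma~\ref{lem:window} applies to the weights $\phi_j$ once $k$ is large.

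\begin{lemma}\label{lem:quad}
If $\xi$ is admissible, the variables $(\xi^\top A\xi-\E\xi^\top A\xi)^2$ are uniformly integrable over all finitely supported matrices $A$ with $\|A\|_{\rm HS}\le1$. The same holds for $L^2$ limits of these centered forms.
\end{lemma}

\begin{proof}
Let $\eta_j$ and $\eta'_j$ be centered functions of $\xi_j$, and let $d\in\{2,4\}$. We claim that
\[
\|\eta^\top A\eta'-\E\eta^\top A\eta'\|_d\le C\|A\|_{\rm HS}\sup_j\|\eta_j\|_{2d}\sup_j\|\eta_j'\|_{2d}.
\]
We use Burkholder's inequality $\|\sum y_j\|_d^2\le C\sum\|y_j\|_d^2$ for martingale differences. Each diagonal with $|i-j|\le q$ splits, after centering, into $2q+1$ sums of independent centered variables. The terms $\eta_j'\sum_{i<j-q}A_{ij}\eta_i$ are martingale differences along each residue class of $j$ modulo $q+1$. The inner sums split in the same way, and the part $j<i-q$ is symmetric. This proves the claim.

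Given $\delta\in(0,1)$, truncation writes $\xi_j$ as a uniformly bounded centered variable plus one of $L^4$ norm at most $\delta$. By the claim, the centered form is the sum of a term bounded in $L^4$ and a term of $L^2$ norm at most $C\delta$. This gives uniform integrability, which passes to limits.
\end{proof}

The next lemma is a variant of the coboundary theorem of \citet{janson}.

\begin{lemma}\label{lem:factor}
Under Assumption~\ref{ass:noise}(b), $u_i=\sum_j\psi_j\xi_{i-j}$ for an admissible $\xi$ and a finite real filter $\psi$ such that $\widehat\psi(0)=0$ and $\widehat\psi$ has a zero of order $\alpha$ at $\lambda_*$.
\end{lemma}

\begin{proof}
The sequence $u$ is admissible; say it is $q$-dependent. Let $P$ be the real polynomial of least degree with $P(0)=1$, $P(1)=0$ and roots of multiplicity $\alpha$ at $e^{\pm\ii\lambda_*}$. Then $s(\lambda)/|P(e^{\ii\lambda})|^2$ is bounded. With $\mathsf B$ the lag operator, the spectral representation therefore defines a covariance stationary sequence $\xi=P(\mathsf B)^{-1}u$, and $u=P(\mathsf B)\xi$.

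For $|z|=1$ and $y>0$ we have $|1-z|\le2|1-yz|$. By dominated convergence, $P(y\mathsf B)^{-1}u_j\to\xi_j$ in $L^2$ as $y\to1$. For $y<1$ the left side is a series in $(u_i)_{i\le j}$, and for $y>1$ it is a series in $(u_i)_{i\ge j}$. So $\xi_j$ is measurable with respect to each of these two families, and $\xi$ is $q$-dependent.

Let $\pi_i$ be the Taylor coefficients of $1/P$. Condition the series for $y<1$ on $(u_i)_{i\ge j}$ and let $y\uparrow1$. This gives $\xi_j=\E[\sum_{i=0}^q\pi_iu_{j-i}\mid(u_i)_{i\ge j}]$. By Jensen's inequality the variables $\xi_j^4$ are uniformly integrable.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cubic}}

Both $X$ and $c$ have bounded It\^o coefficients. Hence, for any progressively measurable vector process $y$,
\begin{equation}\label{eq:ito}
\E\Bigl|\int_0^ty\ud X\Bigr|^2+\E\Bigl|\int_0^ty\ud c\Bigr|^2\le C\int_0^1\E|y_{t'}|^2\ud t'.
\end{equation}
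Let $x_i(t)=\int_0^t1_{I_i}\ud X$ and $v_{ij}(t)=\delta_{ij}\int_0^t1_{I_i}c\ud t'$. Let $i(t)$ be the index with $t\in I_{i(t)}$. For symmetric arrays $F$ of orders one, two and three, define the processes
\[
J_1(F)=\sum F_ix_i,\quad J_2(F)=\sum F_{ij}(x_ix_j-v_{ij}),\quad J_3(F)=\sum F_{ijl}(x_ix_jx_l-3v_{ij}x_l).
\]
It\^o's formula gives $\ud J_j(F)=jJ_{j-1}(F_{\cdot,i(t)})\ud X_t$, where $J_0$ is the identity on scalars. By \eqref{eq:ito} and induction,
\begin{equation}\label{eq:herm}
\E J_j(F)_t^2\le C\|F\|_D^2.
\end{equation}

The noise satisfies the analogous bounds
\begin{equation}\label{eq:noisepoly}
\mathrm{Var}\sum F_{ij}u_iu_j\le C\|F\|_\Gamma^2,\qquad \mathrm{Var}\sum T_{ijl}(u_iu_ju_l-3\Gamma_{ij}u_l)\le C\|T\|_\Gamma^2.
\end{equation}
To see the second, express $u$ through $\xi$. The new coefficient array has Euclidean norm $\|T\|_\Gamma$. The centered polynomial is a combination of the variables $\xi_i\xi_j\xi_l$ with $i<j<l$, $(\xi_i^2-1)\xi_l$ with $i\ne l$, and $\xi_i^3-3\xi_i-\E\xi_i^3$. These have bounded variances and are uncorrelated unless they involve the same set of indices. The first bound follows in the same way from $\xi_i\xi_j$ and $\xi_i^2-1$.

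Integration by parts gives $v_{ii}(1)=c_0\Lambda_i(0)+\int_0^1\Lambda_i\ud c$. Put $H=H_T$ and $\mathcal N(t)=\int_0^tH\ud c$. Expanding $r=x+u$ yields the exact identity
\begin{align*}
\widehat L(T)={}&J_3(T)_1+3J_2\Bigl(\sum_lT_{\cdot\cdot l}u_l\Bigr)_1+3\sum T_{ijl}(u_iu_j-\Gamma_{ij})x_l\\
&+\sum T_{ijl}\bigl(u_iu_ju_l-3\Gamma_{ij}u_l-\E[u_iu_ju_l]\bigr)+c_0H(0)^\top r+\mathcal N(1)^\top u+\mathcal N(1)^\top x.
\end{align*}
Condition on $u$ and apply \eqref{eq:herm}, then apply \eqref{eq:noisepoly}. Since $D\le S$ and $\Gamma\le S$, each of the first four terms has second moment at most $C\|T\|_S^2$. By \eqref{eq:ito}, the next two have second moments at most $CH(0)^\top SH(0)$ and $C\int_0^1H^\top\Gamma H\ud t$. For the last one, It\^o's product rule gives
\[
\mathcal N(1)^\top x=\int_0^1\mathcal N_{i(t)}(t)\ud X_t+\int_0^1H(t)^\top x(t)\ud c_t+\int_0^1w_T(t)\ell_t\ud t.
\]
By two applications of \eqref{eq:ito}, each stochastic integral has second moment at most $C\int_0^1H^\top DH\ud t$. Finally, $|\int(w_T-1)\ell\ud t|\le2K^3\|1-w_T\|_{L^1}$. \qed

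\subsection{Proof of Proposition~\ref{prop:block}}

Let $\boldsymbol\kappa_b=(\kappa(i/m-b))_{i\le n}$ and $\kappa_b(t)=\kappa(i(t)/m-b)$. Let $\widetilde Q_b$ be the $n\times n$ matrix equal to $Q$ on diagonal block $b+2$, to $-Q$ on diagonal block $b-1$, and to zero elsewhere. Then $T=\sym\sum_b\widetilde Q_b\otimes\boldsymbol\kappa_b$, where $\sym$ denotes symmetrization.

By Lemma~\ref{lem:window}, the matrix $(\boldsymbol\kappa_b^\top S\boldsymbol\kappa_{b'})$ has operator norm at most $Ch(1+\varrho)$. Symmetrization does not increase $\|\cdot\|_S$, so
\[
\|T\|_S^2\le Ch(1+\varrho)\sum_b\|\widetilde Q_b\|_S^2\le C(1+\varrho)\|Q\|_{S_m}^2.
\]
Since $\widetilde Q_b$ and $\boldsymbol\kappa_b$ involve disjoint sets of indices,
\begin{equation}\label{eq:Gb}
H_T(t)=\sum_bG_b(t)\boldsymbol\kappa_b,\qquad G_b(t)=\sum_i(\widetilde Q_b)_{ii}\Lambda_i(t).
\end{equation}
The diagonal of $Q$ is nonnegative and sums to $n$. Therefore $0\le G_b\le1$, $G_b=0$ outside $((b-2)h,(b+2)h)$, and $G_b=1$ on $[(b-1)h,(b+1)h]$. It follows that $H_T(0)=0$ and $\int H_T^\top SH_T\ud\mathfrak m\le Ch(1+\varrho)$. Also $G_b=1$ on the support of $\kappa_b$, so $w_T=\sum_b\kappa_b$. This function takes values in $[0,1]$ and equals one on $(2h,1-3h]$. \qed

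\subsection{Proof of Theorem~\ref{thm:minimax}}

The upper bound is Proposition~\ref{prop:cubic}. The lower bound rests on the following lemma.

\begin{lemma}\label{lem:lower}
Let the noise be Gaussian. Let $\rho:[0,1]\to[-1,1]$ be smooth, with $\bar\rho=\int_0^1\rho\ud t>0$ and
\begin{equation}\label{eq:dual}
\Bigl|\int_0^1\rho\,w_T\ud t\Bigr|\le V(T)^{1/2}\quad\text{for all symmetric }T.
\end{equation}
There are two models in $\mathcal P_2$ satisfying Assumption~\ref{ass:X}(b) such that every estimator has $\pr(|\widehat L-L|\ge\bar\rho/480)\ge1/4$ in one of them.
\end{lemma}

\begin{proof}
\emph{The models.} Choose a smooth $\mathsf v:\R\to[3/2,5/2]$ with $|\mathsf v'|,|\mathsf v''|\le1$ and $\mathsf v(y)=2+y/12$ for $|y|\le5$. Let $Z$ be a Brownian motion with standard normal initial value, and let $Z'$ be an independent Brownian motion. For $0\le\theta\le\theta_0=1/20$, put
\[
c_t=\mathsf v(Z_t),\qquad\ud X_t=\theta\rho_t\ud Z_t+(c_t-\theta^2\rho_t^2)^{1/2}\ud Z'_t.
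\]
Set $\sigma=\sqrt c$, $\ud W=\ud X/\sigma$ and $\ud B=\{(c-\theta^2\rho^2)^{1/2}\ud Z-\theta\rho\ud Z'\}/\sigma$. L\'evy's characterization and It\^o's formula show that the model lies in $\mathcal P_2$ and satisfies Assumption~\ref{ass:X}(b). By Doob's inequality, the event $\mathcal A=\{\sup_{t\le1}|Z_t|\le5\}$ has probability at least $0.92$. On $\mathcal A$ we have $L=\theta\bar\rho/12$.

Take $X_0$ independent and normal with a large variance. Then the laws of $(Y_0,r,L)$ and $(X_0,r,L)$ differ by at most $0.01$ in total variation. At this cost in probability, we may treat an estimator as a randomized function of $r$.

\emph{A finite-dimensional density.} Let $\mathcal H\subset L^2(\mathfrak m)$ be the span of the functions $\Lambda_i$ and $\rho1_{I_i}$, with inner product $\langle\cdot,\cdot\rangle$. The formula $\langle z,v\rangle=v(0)Z_0+\int_0^1v\ud Z$ defines a standard Gaussian vector $z$ in $\mathcal H$, and $\langle z,\Lambda_i\rangle=\int_{I_i}Z_t\ud t$. Define $\sR:\R^n\to\mathcal H$ by $\sR y=\sum_iy_i\rho1_{I_i}$. Then $\sR^*\sR=\diag(\int_{I_i}\rho^2)\le S$. Given a path of $Z$ in $\mathcal A$, the vector $r$ is normal with mean $\theta\sR^*z$ and covariance
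\[
\Sigma=\Gamma+\diag\bigl(2\Delta_i+\tfrac1{12}\langle z,\Lambda_i\rangle\bigr)-\theta^2\sR^*\sR.
\]
Let $p_\theta(z,r)$ be this normal density in $r$ multiplied by the density of $z$. Define the cutoff
\[
\chi(z)=\min\bigl\{1,\ (6-\max_i|\langle z,\Lambda_i\rangle|/\Delta_i)_+\bigr\}.
\]
It equals one on $\mathcal A$. It is $\sqrt2$-Lipschitz because $\langle\Lambda_i,\Lambda_i\rangle\le2\Delta_i^2$. On its support, $\Sigma$ is bounded and $\Sigma\ge S$.

For a test $\varphi:\R^n\to[0,1]$, put $\mathsf F(\theta)=\iint\varphi(r)\chi(z)p_\theta(z,r)\ud z\ud r$. Then
\begin{equation}\label{eq:sandwich}
\E_\theta[\varphi1_{\mathcal A}]\le\mathsf F(\theta)\le\E_\theta[\varphi1_{\mathcal A}]+0.08.
\end{equation}
We shall prove that $|\mathsf F'|\le5$.

\emph{The vector field.} By \eqref{eq:dual} and the Riesz representation theorem, there is a symmetric array $U$ with $V(U)\le1$ such that
\[
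\int\rho\,w_T\ud t=\langle T,S^{\otimes3}U\rangle+\int H_T^\top SH_U\ud\mathfrak m\quad\text{for all symmetric }T.
\]
Put $P_l=\rho1_{I_l}-(SH_U)_l\in\mathcal H$, $\sP y=\sum_ly_lP_l$ and $F_{ijl}=\delta_{ij}\langle\Lambda_i,P_l\rangle$. The last display says that $3\langle T,F\rangle=\langle T,S^{\otimes3}U\rangle$ for all symmetric $T$. Thus $3\sym F=S^{\otimes3}U$, and
\begin{equation}\label{eq:field}
9\|\sym F\|_{S^{-1}}^2+\|(\sR-\sP)S^{-1/2}\|_{\rm HS}^2=V(U)\le1.
\end{equation}
Since $\|\sR S^{-1/2}\|_{\rm op}\le1$, we also get $\|\sP S^{-1/2}\|_{\rm op}\le2$.

\emph{Integration by parts.} Let $A=\Sigma^{-1}$ and $y=A(r-\theta\sR^*z)$. Under $p_\theta$, the conditional law of $y$ given $z$ is $N(0,A)$, and $A\le S^{-1}$. Direct differentiation gives
\begin{align*}
\partial_\theta\log p_\theta&=\langle z,\sR y\rangle-\theta\{y^\top\sR^*\sR y-\tr(A\sR^*\sR)\},\\
\nabla_z\log p_\theta&=-z+\theta\sR y+\tfrac1{24}\sum_i(y_i^2-A_{ii})\Lambda_i,\\
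\dv_z(\sP y)&=-\theta\tr(A\sR^*\sP)-\tfrac1{12}\sum_{i,l}A_{il}\langle\Lambda_i,P_l\rangle y_i.
\end{align*}
On the support of $\chi$, the density and its derivatives have Gaussian decay in $(z,r)$, uniformly in $\theta$. So we may differentiate under the integral, and $\int\dv_z(\chi p_\theta\sP y)\ud z=0$ for each $r$. Because $\varphi$ does not depend on $z$, adding this divergence gives
\begin{equation}\label{eq:Fprime}
\mathsf F'(\theta)=\iint\varphi\,\{\chi\,\Xi+\langle\nabla\chi,\sP y\rangle\}\,p_\theta\ud z\ud r,
\end{equation}
where $\Xi=\partial_\theta\log p_\theta+\dv_z(\sP y)+\langle\sP y,\nabla_z\log p_\theta\rangle$. Collecting terms,
\begin{align*}
\Xi={}&\langle z,(\sR-\sP)y\rangle-\theta\bigl\{y^\top\sR^*(\sR-\sP)y-\tr(A\sR^*(\sR-\sP))\bigr\}\\
&+\tfrac1{24}\sum_{i,l}\langle\Lambda_i,P_l\rangle\bigl(y_i^2y_l-A_{ii}y_l-2A_{il}y_i\bigr).
\end{align*}
Given $z$, these three terms are Hermite polynomials in $y$ of degrees one, two and three, so they are orthogonal. A Hermite polynomial of degree $j$ with coefficient array $F'$ has variance $j!\|\sym F'\|_A^2\le j!\|\sym F'\|_{S^{-1}}^2$. Hence
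\[
\E[\Xi^2\mid z]\le|S^{-1/2}(\sR-\sP)^*z|^2+2\theta^2\|(\sR-\sP)S^{-1/2}\|_{\rm HS}^2+\tfrac6{576}\|\sym F\|_{S^{-1}}^2.
\]
By \eqref{eq:field}, the mean of the right side over $z$ is at most $2$. Also $\E[\langle\nabla\chi,\sP y\rangle^2\mid z]\le8$. The Cauchy--Schwarz inequality in \eqref{eq:Fprime} now gives $|\mathsf F'|\le\sqrt2+\sqrt8<5$.

\emph{Testing.} Let $\delta=\bar\rho/480$, and let $\varphi(r)$ be the conditional probability that $\widehat L\ge\delta$. We have $L=0$ under $\theta=0$, and $L=2\delta$ on $\mathcal A$ under $\theta_0$. By \eqref{eq:sandwich}, the two probabilities of $|\widehat L-L|\ge\delta$ sum to at least
\[
(\mathsf F(0)-0.08)+(0.92-\mathsf F(\theta_0))-0.02\ge0.82-5\theta_0>1/2.\qedhere
\]
\end{proof}

It remains to find $\rho$. The map $v\mapsto\inf_T\{\|v-w_T\|_{L^1}+V(T)^{1/2}\}$ is a seminorm on $L^1[0,1]$. It is at most $\|v\|_{L^1}$, it is at most $V(T)^{1/2}$ at $v=w_T$, and it equals $\omega$ at $v=1$. By the Hahn--Banach theorem there is a measurable $\rho$ with $|\rho|\le1$ and $\int\rho=\omega$ that satisfies \eqref{eq:dual}.

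The functions $w_T$ with $V(T)\le1$ are uniformly bounded, because the space of arrays has finite dimension. Approximate $\rho$ closely in $L^1$ by a smooth function bounded by one, and multiply by $0.99$. The result satisfies \eqref{eq:dual} and has integral at least $0.98\,\omega$. Lemma~\ref{lem:lower} gives the bound in probability, and Markov's inequality gives the bound in mean square. \qed

\subsection{Proof of Proposition~\ref{prop:spectral}}\label{app:spectral}

The bound $\mathcal I_n\le2\sqrt{N_n}$ follows by dropping $s_n$. Let $A=S^{-1}$, and let $\mathcal T$ be the $n\times n$ Toeplitz matrix with symbol $1/(1+s_n)$. The matrix $nS$ is Toeplitz with symbol $1+s_n$. Write $v^\top(nS)^{-1}v=\sup_{v'}(2v^\top v'-v'^\top nSv')$ in the frequency domain and maximize the integrand pointwise. This gives $A\le n\mathcal T$.

Let $\circ$ denote the entrywise product. By Parseval's identity the row sums of $\mathcal T\circ\mathcal T$ are at most $N_n/n$. The Schur product theorem therefore gives
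\begin{equation}\label{eq:schur}
A\circ A\le n^2\,\mathcal T\circ\mathcal T\le nN_n\,\mathrm{Id}.
\end{equation}

Put $\delta=N_n^{-1/2}$ and $y_l(t)=\delta^{-1}\int_0^te^{-(t-t')/\delta}1_{I_l}(t')\ud t'$. Then $y_l+\delta\dot y_l=1_{I_l}$ and $y(0)=0$. Since $H_T(1)=0$, integration by parts gives
\[
\int_0^1w_T\ud t=\int_0^1H_T^\top y\ud t+3\delta\sum_{i,l}T_{iil}\,\bar y_{i,l},\qquad\bar y_i=\int_{I_i}y\ud t.
\]
Let $\mathcal J=\int_0^1y^\top Ay\ud t$. By \eqref{eq:schur} and Jensen's inequality, the array $F_{ijl}=\delta_{ij}\bar y_{i,l}$ satisfies
\[
\|F\|_A^2=\sum_{i,j}A_{ij}^2\,\bar y_i^\top A\bar y_j\le nN_n\sum_i\bar y_i^\top A\bar y_i\le N_n\mathcal J.
\]
The Cauchy--Schwarz inequality yields $|\int w_T|\le(10\mathcal JV(T))^{1/2}$. As $1\le\|1-w_T\|_{L^1}+|\int w_T|$, we obtain $\omega\ge\min\{1,(10\mathcal J)^{-1/2}\}$.

For fixed $t$, the sequence $(y_l(t))_l$ is nonnegative and unimodal. Its sum is at most one and its maximum is at most $1/(n\delta)$. Summation by parts bounds its Fourier transform by $\min\{1,\pi/(n\delta\lambda)\}$ on $[0,\pi]$. With $A\le n\mathcal T$, this gives $\mathcal J\le\pi\mathcal I_n$. \qed

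\medskip
The proof shows that the constant $\rho=\min\{1,(10\mathcal J)^{-1/2}\}$ satisfies \eqref{eq:dual}. So this lower bound holds within the family of Lemma~\ref{lem:lower} indexed by the single number $\theta\rho$.

\subsection{Proof of Theorem~\ref{thm:rates}}

\emph{Part (1).} Put $k_1=z_n^{1/(2\alpha)}$ and $k_0=z_n^{1/(2\alpha_0)}$. We have
\[
1+s_n(\lambda)\ge C^{-1}\bigl\{1+(k_1\min_j|\lambda-\lambda_{(j)}|)^{2\alpha}\bigr\}.
\]
Hence $N_n\le Cn/k_1$ and $\mathcal I_n\le C(n/k_1)^{1/2}$. On a fixed neighborhood of zero, $1+s_n\ge C^{-1}\{1+(k_0\lambda)^{2\alpha_0}\}$, so this neighborhood contributes at most $Cn/k_0$ to $\mathcal I_n$. The other frequencies contribute at most $CN_n/n\le C$. Proposition~\ref{prop:spectral} and these two bounds on $\mathcal I_n$ give the lower bound.

For the upper bound, use \eqref{eq:ble} at a frequency $\lambda_{(j)}$ with $\alpha_j=\alpha$. Let $k$ be $\lceil k_1\rceil$ plus a large fixed integer, and let $m$ be the least multiple of $k$ that is at least $\max\{\sqrt{nk},k_0\}$. If $m>n$, the claimed rate is of order one and $\omega\le1$ suffices.

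Otherwise, note that $s_n\le C(k|\lambda-\lambda_{(j)}|)^{2\alpha}$ and $s_n\le C(m\lambda)^{2\alpha_0}$. We have $\|Q\|_{S_m}^2=M^{-2}\|\mathcal G\|_{\rm HS}^2$, where $\mathcal G$ is the Gram matrix of the $M$ shifted weight vectors $(\phi_j)$ with respect to $nS_m$. Lemma~\ref{lem:window} gives $\|\mathcal G\|_{\rm op}\le C$, so $\|Q\|_{S_m}^2\le C/M\le Ch$. Proposition~\ref{prop:block} yields $\omega^2\le Ch\le C\{(k_1/n)^{1/2}+k_0/n\}$.

\emph{Part (2).} Put $\delta=1-2\Hu\in[0,1)$. The spectral density of standard fractional Gaussian noise is a constant multiple of $(1-\cos\lambda)\sum_j|\lambda+2\pi j|^{-1-2\Hu}$. Thus $s_n(\lambda)\asymp(n\lambda)^\delta$ on $(0,\pi]$. It follows that $N_n$ has order $n^{4\Hu-1}$, $\log n$ and $1$ in the three cases, so we must show that $\omega^2\asymp N_n^{-\Hu}$. The lower bound follows from
\[
\mathcal I_n\le C\int_0^\infty x^{-\delta}\min\{1,N_n/x^2\}\ud x\le CN_n^{\Hu}.
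\]

For the upper bound we may assume $\Hu\ge1/4$ and $n$ large. Take $m=\lceil nN_n^{-1/2}\rceil$ and $Q=nS_m^{-2}/\tr S_m^{-2}$, so that $\|Q\|_{S_m}^{-2}=\tr[(nS_m)^{-2}]$. Let $e_1,\dots,e_m$ be the orthonormal Fourier basis of $\mathbb C^m$, with frequencies $2\pi j/m$. Then $e_j^*nS_me_j$ is the Fej\'er mean of $1+s_n$ at that frequency. The Fej\'er kernel has absolute moment of order $\delta$ at most $Cm^{-\delta}$, so this mean is at most $C(j/h)^\delta$. By Jensen's inequality,
\[
\tr[(nS_m)^{-2}]\ge\sum_{j=1}^m(e_j^*nS_me_j)^{-2}\ge C^{-1}\sum_{j=1}^m(j/h)^{-2\delta}\ge C^{-1}hN_n.
\]
Proposition~\ref{prop:block} with $\varrho=Ch^{-\delta}$ gives $\omega^2\le Ch^{-\delta}\{h+(hN_n)^{-1}\}\le CN_n^{-\Hu}$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

By localization \citep[Section~4.4.1]{jp}, we may assume that $\mu,a,f,g,\sigma$ and $1/\sigma$ are bounded and c\`adl\`ag and that $\ell$ is a semimartingale. An equivalent change of measure on $\F$ preserves the noise assumptions and all conclusions. By Girsanov's theorem we may therefore take $\mu=0$. Write $\ud c=\tilde a\ud t+\tilde f\ud W+\tilde g\ud B$ and $\Theta=(\sigma,\tilde f,\tilde g)$. Then $\ell=\sigma\tilde f$ and $\gamma^2=\tilde f^2+\tilde g^2$. Note that $hM\to\vartheta^2$.

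Call an array $(y_b)$ \emph{negligible} if
\[
\Bigl|\sum_by_b\Bigr|^2+\sum_\nu\Bigl|\sum_{b\in\text{group }\nu}y_b\Bigr|^2=o_p(h).
\]

\paragraph*{Step 1: The noise terms.}
Split $R_b=R_b^X+R_b^u$ and $F_l=Z_l+U_l$ into price and noise parts. Write $l\in b$ for $(b-1)M<l\le bM$, and put
\[
\Phi_n=\E U_l^2,\qquad\nn_b=M^{-1/2}\sum_{l\in b}(U_l^2-\Phi_n),\qquad d_b=M^{-1/2}(\nn_{b+2}-\nn_{b-1}).
\]
In both parts of the theorem, $\sqrt n\,u$ is a filter of an admissible sequence $\xi$ with transfer function bounded by $C(1+k|\lambda-\lambda_n|)^\alpha$. In part (1) this follows from Lemma~\ref{lem:factor}.

Write $U_l=v_l^\top\xi$. Lemma~\ref{lem:window}, applied with white noise in place of $\xi$, bounds the operator norm of the Gram matrix of the $v_l$. Hence $v_lv_l^\top$ and $M^{-1/2}\sum_{l\in b}v_lv_l^\top$ have bounded Hilbert--Schmidt norms. The spectral density of $\xi$ is bounded, so Lemmas~\ref{lem:window} and~\ref{lem:quad} give
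\begin{equation}\label{eq:ui}
\sup_n\Phi_n<\infty,\qquad\{U_l^4\}\text{ and }\{\nn_b^2\}\text{ are uniformly integrable.}
\end{equation}

We claim that
\begin{equation}\label{eq:purenoise}
\sum_b(R_b^u)^2\convp0,\qquad(R_b^ud_b)\text{ is negligible.}
\end{equation}
In part (2), $s_n\le CM^{-2\alpha}(m\lambda)^{2\alpha}$, so $\E(R_b^u)^2\le ChM^{-2\alpha}$ by Lemma~\ref{lem:window}. Then $\E\sum_b|R_b^ud_b|\le Ch^\alpha=o(h^{1/2})$, and \eqref{eq:purenoise} follows.

In part (1), $s_n\le Cn\lambda^2$ gives $\E(R_b^u)^2\le Chn/m^2=o(h)$. The support of $\kappa$ is compact in $(-1,1)$, so $R_b^u$ and $d_b$ are independent for large $n$. Their product is centered with variance $o(h^2)$, and products at distance at least five are independent. This proves \eqref{eq:purenoise}.

\paragraph*{Step 2: The leading array.}
With $G_b$ from \eqref{eq:Gb}, put
\[
A_b=\int G_b(\tilde f\ud W+\tilde g\ud B),\qquad A_b^{\rm dr}=\int G_b\tilde a\ud t,\qquad L_b=\int\kappa_b\ell\ud t.
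\]
Let $\langle Z_l\rangle$ be the quadratic variation of the stochastic integral $Z_l$, and put
\[
e_b=M^{-1}\sum_{l\in b}(Z_l^2-\langle Z_l\rangle+2Z_lU_l).
\]
Then
\begin{equation}\label{eq:decomp}
\widehat c_{b+2}-\widehat c_{b-1}=A_b+A_b^{\rm dr}+e_{b+2}-e_{b-1}+d_b,\qquad\sum_bL_b=L+O(h).
\end{equation}
Define
\[
\eta_b=R_b^X(A_b+e_{b+2}-e_{b-1}+d_b)-L_b.
\]
Given the noise, $\eta_b$ is $\F_{(b+2)h}$-measurable and has conditional mean zero given $\F_{(b-2)h}$. Indeed, $e_{b-1}$, $R_b^X$ and $e_{b+2}$ are martingale increments over disjoint intervals, and $G_b\kappa_b=\kappa_b$.

Let $\tau_\nu=(\nu-1)ph$. Call $b$ \emph{retained} if it belongs to a complete group $\nu$ and is not among the last three indices of that group. Then $\eta_b$ involves only the interval $(\tau_\nu,\tau_{\nu+1}]$. For retained $b$, a prime indicates that $\Theta_t$ is replaced by $\Theta_{\tau_\nu}$ throughout. Put
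\[
\zeta_\nu=h^{-1/2}\sum_{b\text{ retained in group }\nu}\eta_b',\qquad
\bar\nn_\nu=1+\frac1p\sum_{b=(\nu-1)p+1}^{\nu p}\nn_b^2,\qquad
\delta_\nu=\Bigl\|\sup_{\tau_\nu\le t\le\tau_{\nu+1}}|\Theta_t-\Theta_{\tau_\nu}|\Bigr\|_8.
\]
The $\delta_\nu$ are bounded, and $ph\sum_\nu\delta_\nu^8\to0$ by dominated convergence.

Given the noise, the Burkholder inequalities yield
\begin{equation}\label{eq:mom}
\|R_b^X\|_4^2+\|A_b\|_4^2\le Ch,\qquad\|e_b\|_4^2\le CM^{-2}\sum_{l\in b}(1+U_l^2)\le Ch(1+M^{-1/2}|\nn_b|).
\end{equation}
The differences between these variables and their primed versions obey the same bounds with an extra factor $\delta_\nu^2$; for $e_b$, use $\|Z_l-Z_l'\|_8\le C\delta_\nu$. Also $\|L_b-L_b'\|_2\le Ch\delta_\nu$. Hence
\begin{equation}\label{eq:eta}
\E[\eta_b^2\mid u]\le Ch^2(1+\nn_{b-1}^2+\nn_{b+2}^2),\qquad
\E[(\eta_b-\eta_b')^2\mid u]\le Ch^2\delta_\nu^2(1+\nn_{b-1}^2+\nn_{b+2}^2).
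\end{equation}

\paragraph*{Step 3: Predictable quadratic variation.}
Given $u$ and $\F_{\tau_\nu}$, the variable $\zeta_\nu$ lies in the sum of the first three Wiener chaoses of $(W,B)$ on $(\tau_\nu,\tau_{\nu+1}]$. Its conditional variance is $ph\,\Pi_\nu(\Theta_{\tau_\nu})$. Here $\Pi_\nu$ is a polynomial of degree at most six, whose coefficients depend only on the $U_l$ in that interval. The first bound in \eqref{eq:eta} holds for any constant $\Theta$ in a fixed ball, and the $\eta_b'$ are orthogonal at distance at least four. So $0\le\Pi_\nu\le C\bar\nn_\nu$ on that ball, and the coefficients are bounded by $C\bar\nn_\nu$. Put
\[
\mathcal V_n=ph\sum_\nu\Pi_\nu(\Theta_{\tau_\nu}).
\]

We show that $\mathcal V_n\convp\Upsilon$ in part (1). First,
\[
\Phi_n=\frac1\pi\int_0^\pi\Bigl|\sum_j\phi_je^{\ii j\lambda}\Bigr|^2ns(\lambda)\ud\lambda\to\Phi.
\]
To see this, substitute $\lambda=\lambda_*+x/k$, so that $ns(\lambda)\to\beta^{-2\alpha}s_*x^{2\alpha}$. If $\lambda_*\in\{0,\pi\}$, the squared sum divided by $k$ tends to $|\int\phi(t)e^{\ii tx}\ud t|^2$ on a half-line. Otherwise it tends to half of this on the whole line. Now use dominated convergence, justified by \eqref{eq:decay}, and Plancherel's identity.

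By \eqref{eq:decay} and Fourier inversion, the entries of $v_l$ are $O(k^{-1/2})$. The fourth cumulant of $U_l$ is at most $C\sum_jv_{l,j}^4=o(1)$ in absolute value. Since $\phi$ has compact support in $(0,1)$, the $U_l$ are independent for large $n$.

Fix a constant $\Theta$, and take expectations over the noise as well. The variable
\[
\tilde e_b=e_b'+M^{-1/2}\nn_b=M^{-1}\sum_{l\in b}\{(Z_l'+U_l)^2-c-\Phi_n\}
\]
is an average of independent centered terms. Their squares are uniformly integrable and their variances tend to $2(c+\Phi)^2$. They are uncorrelated with all Brownian increments. Moreover $|G_b((b+x)h)-G(x)|\le1/M$, because each window of length $k$ carries the fraction $1/M$ of the trace of $Q$.

Apply the Lindeberg theorem over these windows. For any fixed number of consecutive blocks, wherever they are placed, $h^{-1/2}(R_b^{X\prime},A_b',\tilde e_b)$ converge jointly to centered Gaussian variables $(\mathsf r_b,\mathsf a_b,\mathsf e_b)$. The $\mathsf e_b$ are independent of each other and of the rest, with variance $2\vartheta^{-2}(c+\Phi)^2$, and
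\[
\E\mathsf r_0\mathsf r_j=c\langle\kappa,\kappa\rangle_j,\qquad
\E\mathsf a_0\mathsf a_j=\gamma^2\langle G,G\rangle_j,\qquad
\E\mathsf r_0\mathsf a_j=\ell\langle\kappa,G\rangle_j.
\]
The variables $\tilde e_b^2/h$ are uniformly integrable, since their means converge to the mean of the limit. As $R_b^{X\prime}$ is independent of $\tilde e_{b-1}$ and $\tilde e_{b+2}$, the variables $(\eta_b'/h)^2$ are uniformly integrable too. So covariances converge, and uniformly in $\nu$,
\begin{align}
\E\Pi_\nu(\Theta)&\to\sum_{|j|\le3}\cov\bigl(\mathsf r_0(\mathsf a_0+\mathsf e_2-\mathsf e_{-1}),\ \mathsf r_j(\mathsf a_j+\mathsf e_{j+2}-\mathsf e_{j-1})\bigr)\notag\\
&=\mathsf A_0\vartheta^{-2}c(c+\Phi)^2+\mathsf A_1c\gamma^2+\mathsf A_2\ell^2.\label{eq:Pi}
\end{align}
Pointwise convergence of polynomials of bounded degree implies convergence of their coefficients. The coefficients of $\Pi_\nu$ are independent across $\nu$, independent of $\F$ and uniformly integrable. Conditionally on $\F$, the weak law of large numbers lets us replace them by their means in $\mathcal V_n$. A Riemann sum then gives $\mathcal V_n\convp\Upsilon$.

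In both parts, the third-chaos component of $\zeta_\nu$ equals the value of $\zeta_\nu$ for $u=0$ and $\tilde f=\tilde g=0$. The calculation of \eqref{eq:Pi} for that case shows that $\Pi_\nu(\Theta)\ge(\mathsf A_0\vartheta^{-2}+o(1))\sigma^6$ for every value of the noise. Thus $\mathcal V_n\ge C^{-1}$ for large $n$. Also $\mathcal V_n=O_p(1)$ by \eqref{eq:ui}. The theorem therefore follows from
\begin{equation}\label{eq:goal}
(h\mathcal V_n)^{-1/2}(\widehat L_n-L)\convst\mathcal Z,\qquad\widehat V_n/h-\mathcal V_n\convp0.
\end{equation}

\paragraph*{Step 4: Fixing the noise and removing remainders.}
By \eqref{eq:ui} and the de la Vall\'ee-Poussin criterion, there is a nonnegative convex increasing function $\mathsf G$ with $\mathsf G(x)/x\to\infty$ and $\sup\E\mathsf G(\nn_b^2)<\infty$. For any $\epsilon>0$ we can thus choose sets $\mathcal U_n$ of noise vectors, of probability at least $1-\epsilon$ for large $n$, on which $h\sum_b\mathsf G(\nn_b^2)\le C_\epsilon$ and the convergences in \eqref{eq:purenoise} hold uniformly.

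It suffices to prove \eqref{eq:goal} for every deterministic sequence $u^{(n)}\in\mathcal U_n$. The relevant expectations and probabilities then converge uniformly over $\mathcal U_n$, and we integrate over the independent noise and let $\epsilon\to0$. So fix such a sequence. The step functions with values $\nn_b^2$ on blocks, and with values $\bar\nn_\nu$ on $(\tau_\nu,\tau_{\nu+1}]$, are uniformly integrable on $[0,1]$. In particular,
\begin{equation}\label{eq:fixed}
ph\sum_\nu\bar\nn_\nu\le C,\qquad\max_\nu ph\,\bar\nn_\nu\to0,\qquad M^{-1/2}\max_b|\nn_b|\le C.
\end{equation}

An array $(y_b)$ is negligible under either of the following conditions.
\begin{enumerate}[label=(\roman*)]
\item Each $y_b$ is $\F_{(b+2)h}$-measurable and centered given $\F_{(b-2)h}$, and $\sum_b\E y_b^2=o(h)$.
\item $\sum_b\E y_b^2=o(h^2)$.
\end{enumerate}
The first case uses orthogonality at distance at least four, and the second uses the Cauchy--Schwarz inequality.

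We apply this to the terms arising from \eqref{eq:decomp}. By \eqref{eq:purenoise}, \eqref{eq:mom} and \eqref{eq:fixed}, the array $R_b^u(A_b+e_{b+2}-e_{b-1})$ satisfies (i), and $R_b^uA_b^{\rm dr}$ satisfies (ii). The array $R_b^X\tilde a_{(b-2)h}\int G_b\ud t$ satisfies (i). Its difference from $R_b^XA_b^{\rm dr}$ satisfies (ii), because $\tilde a$ is bounded and c\`adl\`ag.

The indices that are not retained form a vanishing fraction of all indices. By \eqref{eq:eta} and uniform integrability, (i) holds for $\eta_b$ restricted to these indices. It also holds for $\eta_b-\eta_b'$ on the retained indices, since the step function with values $\delta_\nu$ is bounded and tends to zero in measure. We conclude that
\begin{equation}\label{eq:reduced}
\widehat L_n-L=\sqrt h\sum_\nu\zeta_\nu+o_p(\sqrt h),\qquad
\sum_\nu\bigl(\widehat L_{n,\nu}-\bar L_\nu-\sqrt h\,\zeta_\nu\bigr)^2=o_p(h),
\end{equation}
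where $\bar L_\nu$ is the sum of $L_b$ over group $\nu$.

\paragraph*{Step 5: Stable convergence.}
We use the following form of Theorem~IX.7.28 of \citet{js}. Let $\zeta_\nu$ be square integrable martingale differences for $(\F_{\tau_{\nu+1}})$, and write $\E_\nu=\E[\,\cdot\mid\F_{\tau_\nu}]$. Assume that, for each $t$, with sums over $\tau_{\nu+1}\le t$,
\[
\sum\E_\nu\zeta_\nu^2\convp\mathcal V(t),\qquad\sum\E_\nu\zeta_\nu^4\convp0,\qquad
\sum\E_\nu[\zeta_\nu(\mathcal M_{\tau_{\nu+1}}-\mathcal M_{\tau_\nu})]\convp0.
\]
Here $\mathcal V$ is continuous, and $\mathcal M$ ranges over $W$, $B$ and the bounded martingales orthogonal to both. Then $\sum_\nu\zeta_\nu\convst\mathcal V(1)^{1/2}\mathcal Z$.

The coefficients of $\Pi_\nu$, viewed as step functions of time, are deterministic and uniformly integrable. By the Dunford--Pettis theorem, every subsequence has a further subsequence along which they converge weakly in $L^1[0,1]$. The step function with values $\Theta_{\tau_\nu}$ converges to $\Theta$ boundedly and almost everywhere. So the first condition holds along that subsequence with an absolutely continuous $\mathcal V$, and $\mathcal V_n\to\mathcal V(1)\ge C^{-1}$.

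Moments are equivalent on Wiener chaoses of bounded order. With \eqref{eq:fixed}, this gives
\begin{equation}\label{eq:fourth}
\sum_\nu\E_\nu\zeta_\nu^4\le C\sum_\nu(ph\,\bar\nn_\nu)^2\to0.
\end{equation}

The variable $\zeta_\nu$ is a stochastic integral with respect to $(W,B)$, so the third sum vanishes for orthogonal martingales. For $\mathcal M\in\{W,B\}$, only the first chaos $h^{-1/2}\sum_bd_bR_b^{X\prime}$ contributes, and it is uncorrelated with $B$. Since $\int\kappa_b\ud t=h$, its covariance with the increment of $W$ is $h^{1/2}\sigma_{\tau_\nu}\sum_bd_b$. This sum telescopes to six terms $\pm M^{-1/2}\nn_j$. By the Cauchy--Schwarz inequality, the total over all groups is at most $Cp^{-1/2}(h\sum_j\nn_j^2)^{1/2}\to0$ in absolute value.

Hence $\mathcal V_n^{-1/2}\sum_\nu\zeta_\nu\convst\mathcal Z$ along the further subsequence. The limit does not depend on the subsequence, so \eqref{eq:reduced} gives the first statement in \eqref{eq:goal}.

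\paragraph*{Step 6: The variance estimator.}
The sum of $\kappa_b$ over group $\nu+1$ is the translate by $ph$ of the sum over group $\nu$, and it has integral $ph$. By the Cauchy--Schwarz inequality,
\[
\sum_\nu(\bar L_{\nu+1}-\bar L_\nu)^2\le ph\int_0^{1-ph}(\ell_{t+ph}-\ell_t)^2\ud t=O_p(p^2h^2)=o_p(h).
\]
Here we used that $\int_0^{1-\delta}(\ell_{t+\delta}-\ell_t)^2\ud t=O_p(\delta)$ for a semimartingale. After localization, this follows from Fubini's theorem applied to the predictable quadratic variation of the martingale part and to the total variation of the other part.

By \eqref{eq:fourth}, the martingale sums $\sum_\nu\zeta_\nu^2-\mathcal V_n$ and $\sum_\nu\zeta_\nu\zeta_{\nu+1}$ tend to zero in $L^2$, and $\max_\nu|\zeta_\nu|\convp0$. Therefore $\frac12\sum_\nu(\zeta_{\nu+1}-\zeta_\nu)^2-\mathcal V_n\convp0$. The triangle inequality in $\ell^2$ and \eqref{eq:reduced} give the second statement in \eqref{eq:goal}. \qed

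\subsection{Proof of Theorem~\ref{thm:adaptive}}

The sequence $u$ is admissible. By Lemma~\ref{lem:quad}, $n^{-1}\sum_iu_iu_{i+j}$ has variance $O(1/n)$ uniformly in $j$, and its bias for $\cov(u_0,u_j)$ is $O(1/n)$. Replacing $u$ by $r$ changes it by at most $n^{-1}(|x|^2+2|x||u|)=O_p(n^{-1/2})$, uniformly in $j$. Hence, for every fixed $d$,
\[
\sup_\lambda|\widehat s^{(d)}(\lambda)-s^{(d)}(\lambda)|=O_p\bigl(n^{-1/2}(\log n)^{d+1}\bigr)=o_p(n^{-1/3}).
\]

Define $\mathcal D_j$ from $s$ as $\widehat{\mathcal D}_j$ is defined from $\widehat s$. Then $\mathcal D_j(\lambda_*)=0$ for $j\le\alpha$, while $\min_\lambda\mathcal D_{\alpha+1}>0$. Thus $\pr(\widehat\alpha=\alpha)\to1$.

The function $\mathcal D_\alpha$ has finitely many zeros in $[0,\pi]$, and each is a simple zero of $s^{(2\alpha-1)}$. So $\mathcal D_\alpha(\lambda)$ is at least a constant multiple of the distance from $\lambda$ to these zeros, the smallest of which is $\lambda_*$. With probability tending to one, $\widehat\lambda\le\lambda_*$ and $\mathcal D_\alpha(\widehat\lambda)\le2n^{-1/3}$, and hence $|\widehat\lambda-\lambda_*|\le Cn^{-1/3}$. Since $\mathsf U$ is uniform and independent of $\widehat\lambda$,
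\[
\pr\bigl(\mathrm{rd}(\widehat\lambda)\ne\mathrm{rd}(\lambda_*)\bigr)\le Cn^{3/10-1/3}+o(1)\to0.
\]

With probability tending to one, the procedure therefore coincides with the one that uses $\alpha$ and $\lambda_n=\mathrm{rd}(\lambda_*)$. Given $\mathsf U$, this frequency is deterministic. If $\alpha=1$, it equals $\lambda_*=0$. If $\alpha\ge2$, then $k=O(n^{1/4})$ and $k|\lambda_n-\lambda_*|=O(n^{-1/20})$. Apply Theorem~\ref{thm:clt}(1) for each value of $\mathsf U$ and integrate. \qed

\end{document}
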